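\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ub}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\pr}{\operatorname{pr}_Z}
\newcommand{\dist}[2]{\operatorname{dist}\left(#1;#2\right)}
\newcommand{\ball}[2]{{\rm B}\left(#1;#2\right)}
\newcommand{\cball}[2]{{\rm B}\left[#1;#2\right]}
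\newcommand{\DT}{{\rm D}_{\rm T}}
\newcommand{\DL}{{\rm D}_{\rm L}}
\newcommand{\DI}{{\rm D}_{\rm IT}}
\newcommand{\EB}{({\rm EB}_Z)}
\newcommand{\LC}{({\rm LC})}

\title{Optimal first-order approximations of solution maps\\
to ``split'' feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uderzo recently estimated the contingent derivative of the solution map to a
parameterized ``split'' feasibility problem from inside, under a dual regularity
condition which forces an error bound. Here the error bound is required only
modulo a finite-dimensional subspace, which is no restriction when the target
space is finite-dimensional. For lower semicontinuous data, a solution of the
linearized problem is shown to be tangent unless it carries a continuous field of
asymptotic Fritz John multipliers. For Mosco semi-differentiable data and a
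reflexive decision space this estimate is the best possible: in each nonzero
parameter direction, every other vector is removed by some perturbation with zero
derivative. Exact formulae follow, which need neither local solvability nor metric
subregularity. For data with convex graphs in arbitrary Banach spaces, the
persistence of the exact formula is characterized by two conditions at the
reference point. A multiplier rule for mathematical programs with ``split''
feasibility constraints is derived.
\end{abstract}

\section{Introduction}

Let $\Pb$, $\X$ and $\Y$ be real Banach spaces. A map $A:\Pb\times\X\to\Y$, linear
in its second argument, and two convex-valued multifunctions
$C:\Pb\rightrightarrows\X$ and $Q:\Pb\rightrightarrows\Y$ generate the family of
``split'' feasibility problems
\[
 \text{find } x\in C(p) \text{ such that } A(p,x)\in Q(p), \tag{${\rm SFP}_p$}
\]
whose solution map is
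\[
 \Sigma(p)=\{x\in C(p):\ A(p,x)\in Q(p)\}.
\]
The question addressed here is how much of the contingent derivative $\DT\Sigma$ at
a point $(\bar p,\bar x)\in\gph\Sigma$ is determined by the derivatives of $C$, $Q$
and $A$. Two examples show what may happen. In both, $\X=\Y=\R^2$, $A(p,x)=x$ and
$(\bar p,\bar x)=(0,0)$.

\begin{example}[Exactness without an error bound]\label{ex:1}
Let $\Pb=\R^2$, $C(p)=[0,+\infty)\times\{f(p)\}$ and
$Q(p)=[p_1,+\infty)\times\{0\}$, where $f$ is continuous and $f(p)=p_2+o(\|p\|)$.
Then $\Sigma(p)$ is empty whenever $f(p)\ne0$, so the family is not locally
solvable. The residual of the constraints need not even bound the distance from
$\gph\Sigma$. Indeed, let $f(p)=p_2^3/(p_1^4+p_2^2)$, $f(0)=0$. At $p=(t,t^3)$,
$x=(2t,0)$, with $t>0$, the residual is at most $t^5$, while that distance is at
least $t^3$. Nevertheless, for every admissible $f$ the linearized problem describes
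$\DT\Sigma$ exactly (Corollary \ref{cor:exact}).
\end{example}

\begin{example}[Equal derivatives, different outcomes]\label{ex:2}
Let $p=(s,\theta)\in\R\times\R^2$, $e(\alpha)=(\cos\alpha,\sin\alpha)$,
$Q\equiv\{0\}$ and
\[
 C(p)=\bigl\{|\theta|\,e(\pi\theta_1/|\theta|)\bigr\},\qquad
 \widetilde C(p)=\bigl\{(|\theta|+s^2)\,e\bigl(\pi\theta_1/(|\theta|+s^2)\bigr)\bigr\},
\]
both extended by continuity. The two maps differ by at most $(1+\pi)s^2$. Their
common derivative is $C$, which maps onto $\R^2$. With $C$ the problem is solvable
along the whole $s$-axis, whereas with $\widetilde C$ it is solvable only for $p=0$.
\end{example}

The ``split'' format goes back to Censor and Elfving \cite{CE}. Lipschitzian
properties of $\Sigma$ under perturbation of all the data were studied by Uderzo in
\cite{U1}, and its contingent derivative in \cite{U2}, which is the starting point
of this work. That paper gives an exact formula for data with convex graphs and a
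constant surjective $A$ (Theorem 3.1), a general outer estimate (Theorem 3.2) and, as
its main result (Theorem 3.3), the inner estimates
\begin{equation}\label{eq:U}
\begin{split}
 \DT\Sigma(u)&\supseteq \DT C(u)\cap A'(u,\cdot)^{-1}(\DI Q(u)),\\
 \DT\Sigma(u)&\supseteq \DI C(u)\cap A'(u,\cdot)^{-1}(\DT Q(u)).
\end{split}
\end{equation}
Here $A'=\nabla A(\bar p,\bar x)$ and $\DI$ is the interior-displacement derivative.
The inclusions (\ref{eq:U}) are proved under a dual regularity condition (DRC), which
implies local solvability and an error bound. They carry no information when $\gph C$
and $\gph Q$ both have empty interior.

Elsewhere, tangent directions have been produced in three main ways.
The first uses an error bound. This may be uniform in the parameter, as in
\cite{LMS,GM}, or it may be metric subregularity, as in Durea and Strugariu
\cite[Theorem 3.1]{DS}, Gfrerer and Outrata \cite[Proposition 4.1]{GO} and Benko and
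Mehlitz \cite{BM}. The second uses Gollan's directional regularity \cite{Go}
(see \cite[Section 4.2]{BS} and, for limits of convex sets, \cite[Theorem 4.32]{RW}).
The third uses Brouwer's theorem and needs derivatives at one point only. It is
exemplified by Halkin's implicit function theorem \cite{Ha} and Boltyanskii's tents
\cite{Bo}, and it detects zeros which survive all small continuous perturbations
(compare \cite{HW,EMP}). These approaches give sufficient conditions for tangency.

The aim of this paper is a condition on the derivatives which is also necessary.
The contributions are the following.
\begin{itemize}
\item Theorem \ref{thm:main} assumes an error bound only modulo a finite-dimensional
subspace $Z\subseteq\Y$. With $Z=\{0\}$ it replaces (\ref{eq:U}) by an equality,
under the same hypotheses. With $Z=\Y$ finite-dimensional it needs no qualification
condition. For lower semicontinuous data it gives an inner estimate $E(u)$, defined
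by the absence of multiplier fields. If moreover $\X$ is reflexive and $C$, $Q$ are
Mosco semi-differentiable, then for $u\ne0$ no estimate in terms of the derivatives
of the data can be larger.
\item The set $E(u)$ is computed when the derivatives have convex graphs, when
$\dim\Pb=1$ and when $\dim Z=1$. Example \ref{ex:bundle} shows that it can be
nonempty although the linearized problem has no topologically stable zero. Thus
convexity of the values forces tangent directions which the third approach misses.
\item Theorem \ref{thm:convex} concerns data with convex graphs in arbitrary Banach
spaces. It determines when the exact formula survives perturbations of higher order,
and shows that finite-dimensionality of $Z$ is necessary for this.
\end{itemize}
The first assertion of Theorem \ref{thm:main} adapts the first two approaches, and
Proposition \ref{pro:degree} adapts the third. The claim of novelty concerns the
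multiplier-field criterion, its converse, Example \ref{ex:bundle} and Theorem
\ref{thm:convex}.

Section \ref{sec:2} collects notation and tools. Section \ref{sec:3} contains the
main results. Section \ref{sec:4} applies them to optimality conditions.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and standing assumptions}

Open and closed balls are written $\ball{x}{r}$ and $\cball{x}{r}$, and $\Ub$ is the
closed unit ball of $\Y$. Products carry the maximum norm. Put $[s]^+=\max\{s,0\}$,
$\dist{x}{\varnothing}=+\infty$ and
$\cone\Omega=\{0\}\cup\{s\omega:\ s>0,\ \omega\in\Omega\}$.

The letter $Z$ always denotes a finite-dimensional subspace of $\Y$. It is given an
inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$ and unit sphere
$\Sp_Z$, which is empty if $Z=\{0\}$. The projection of a product onto its factor $Z$
is $\pr$. By separation, a nonempty convex set $\Omega\subseteq Z$ satisfies
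$\cone\Omega=Z$ iff $0$ is interior to $\Omega$ in $Z$. If $\Omega$ is convex and
$\cone\Omega\ne Z$, there is $\lambda\in\Sp_Z$ with $\langle\lambda,\cdot\rangle\le0$
on $\Omega$.

The following assumptions are always in force:
\begin{itemize}
\item[$(a_1)$] all values of $C$ and $Q$ are nonempty, closed and convex;
\item[$(a_2)$] each $A_p=A(p,\cdot)$ is a bounded linear operator;
\item[$(a_3)$] $\bar x\in\Sigma(\bar p)$, and $A$ is Fr\'echet differentiable at
$(\bar p,\bar x)$, with derivative $A'$.
\end{itemize}
Put $\bar y=A(\bar p,\bar x)$. Uniformly for $\|h\|=\|p-\bar p\|$ one has
$A_ph=A(p,\bar x+h)-A(p,\bar x)=A_{\bar p}h+o(\|p-\bar p\|)$. Hence
\begin{equation}\label{eq:norm}
 \|A_p-A_{\bar p}\|\to0\quad\text{as } p\to\bar p.
\end{equation}

A multifunction $F$ is l.s.c.\ at $(p_0,w_0)\in\gph F$ if $\dist{w_0}{F(p)}\to0$ as
$p\to p_0$, and it is l.s.c.\ if this holds at all points of its graph. It is
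\emph{uniformly l.s.c.}\ at $(p_0,w_0)$ if, for some $\rho>0$, $\dist{w}{F(p)}\to0$
uniformly in $w\in F(p_0)\cap\cball{w_0}{\rho}$. Several results use the following
continuity hypothesis:
\begin{itemize}
\item[$\LC$] $C$ and $Q$ are l.s.c.\ at all points of their graphs near
$(\bar p,\bar x)$ and $(\bar p,\bar y)$, respectively, and $A(\cdot,x)$ is continuous
at $p$ for all $(p,x)$ near $(\bar p,\bar x)$.
\end{itemize}

\subsection{Graphical derivatives and negligible perturbations}

Let $F$ map $\Pb$ into the subsets of a Banach space, and let $\bar w\in F(\bar p)$.
For $t>0$ put $F_t(u)=t^{-1}[F(\bar p+tu)-\bar w]$. The contingent derivative and
Penot's lower derivative \cite{Pe} are
\[
 \DT F(u)=\Bigl\{v:\liminf_{t\downarrow0,\,u'\to u}\dist{v}{F_t(u')}=0\Bigr\},\quad
 \DL F(u)=\Bigl\{v:\lim_{t\downarrow0,\,u'\to u}\dist{v}{F_t(u')}=0\Bigr\}.
\]
The value $u'=u$ is allowed in all such limits. The point $\bar w$ is omitted from
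the notation. It is $\bar x$ for $C$ and $\Sigma$, $\bar y$ for $Q$, and
$(\bar x,\bar y)$ for the map $C\times Q:p\mapsto C(p)\times Q(p)$. One has
$v\in\DI F(u)$ if $v'\in F_t(u')$ for all small $t>0$ and all $(u',v')$ near $(u,v)$.
Thus $\DI F(u)\subseteq\DL F(u)\subseteq\DT F(u)$. These maps are positively
homogeneous, and $\DL F$ is convex-valued whenever $F$ is.

The map $F$ is \emph{proto-differentiable} \cite{Ro} if
$\dist{(u,v)}{\gph F_t}\to0$ as $t\downarrow0$ for all $(u,v)\in\gph\DT F$. It is
\emph{semi-differentiable} if $\DL F=\DT F$. It will be called \emph{Mosco
semi-differentiable} if
\[
 t_n\downarrow0,\quad u_n\to u,\quad v_n\in F_{t_n}(u_n),\quad
 v_n\to v\text{ weakly}\quad\Longrightarrow\quad v\in\DL F(u).
\]
This implies semi-differentiability, and is equivalent to it when the target space is
finite-dimensional.

The Robinson--Ursescu theorem \cite{Rb,Ur} will be used in the following form. Let
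$G$ be a multifunction between Banach spaces with closed convex graph, let
$y_0\in G(x_0)$, and let $\cone(\operatorname{rge}G-y_0)$ be the whole target space.
Then $G$ maps neighbourhoods of $x_0$ onto neighbourhoods of $y_0$, and $G^{-1}$ has
the Aubin property at $(y_0,x_0)$.

\begin{remark}\label{rem:convex}
Let $F$ have closed convex graph and nonempty values. By the theorem just recalled,
$F$ has the Aubin property, and so is uniformly l.s.c., at each point of its graph.
As $t\downarrow0$, the sets $\gph F_t$ increase to a dense subset of the closed convex
cone $\gph\DT F$. Hence $F$ is proto-differentiable, and by the Aubin property it is
semi-differentiable (see \cite[Proposition 3.6]{DS}). Since that cone is weakly
closed, $F$ is Mosco semi-differentiable.
\end{remark}

A map $g:\Pb\to\Y$ is \emph{negligible} if it is continuous, $g(\bar p)=0$, and
$t^{-1}g(\bar p+tu')\to0$ as $t\downarrow0$, $u'\to u$, for every $u\in\Pb$. Every
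continuous map with $g(p)=o(\|p-\bar p\|)$ is negligible, and there are no others if
$\dim\Pb<\infty$. Put
\[
 \Sigma^g(p)=\{x\in C(p):\ A(p,x)\in Q(p)+g(p)\}.
\]
Replacing $Q$ by $Q+g$ preserves $(a_1)$--$(a_3)$ and $\LC$. It also preserves the
above derivatives and differentiability properties of $Q$ and $C\times Q$.

\subsection{Continuous selections and separation}

By Michael's theorems \cite[Theorems $3.2''$ and $3.1'''$]{Mi}, a l.s.c.\ map with
nonempty convex values, from a metric space into a Banach space, has a continuous
selection if its values are closed or if the target space is finite-dimensional.

A \emph{scale set} is a set $J\subseteq(0,+\infty)$ with $\inf J=0$. In this
subsection $J$ is a scale set, $(U,d)$ is a nonempty metric space, and limits are
taken within $J\times U$.

\begin{lemma}\label{lem:major}
For every bounded $\varphi:J\times U\to[0,+\infty)$ there is a continuous function
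$\psi$ on $J\times U$ with $\varphi(t,u)<\psi(t,u)\le t+\sup\varphi$ and
\[
 \limsup_{t\downarrow0,\,u'\to u}\psi(t,u')=
 \limsup_{t\downarrow0,\,u'\to u}\varphi(t,u'),\quad\forall u\in U.
\]
\end{lemma}

\begin{proof}
Put
\[
 \psi(t,u)=t+t^{-1}\sup_{(s,w)\in J\times U}\varphi(s,w)\,[t-|t-s|-d(u,w)]^+.
\]
The supremum is Lipschitz in $(t,u)$, so $\psi$ is continuous. The upper bound is
clear, and the choice $(s,w)=(t,u)$ gives $\psi\ge t+\varphi$. Only pairs with $s<2t$
and $d(u,w)<t$ contribute, which yields the equality of the upper limits.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $G:J\times U\rightrightarrows Z$ be l.s.c., with bounded range and with nonempty
convex values which do not contain $0$. Then there is a continuous
$\lambda:J\times U\to\Sp_Z$ such that, for all $(u,z)\in U\times Z$,
\[
 \lim_{t\downarrow0,\,u'\to u}\dist{z}{G(t,u')}=0\quad\Longrightarrow\quad
 \limsup_{t\downarrow0,\,u'\to u}\langle\lambda(t,u'),z\rangle\le0.
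\]
\end{lemma}

\begin{proof}
Let $(z_i)_{i\ge1}$ be dense in $Z$, and let $\psi_i$ be given by Lemma
\ref{lem:major} for $\varphi_i=\dist{z_i}{G(\cdot)}$. The map
$G(\cdot)\cap\ball{z_i}{\psi_i(\cdot)}$ has nonempty convex values. It is l.s.c., being
the intersection of a l.s.c.\ map and a map with open graph. Let $f_i$ be a
continuous selection of it, and put
\[
 \Pi(t,u)=\conv\bigl\{f_1(t,u)+\gamma_i(t)\,(f_i(t,u)-f_1(t,u)):\ i\ge1\bigr\},
 \qquad \gamma_i(t)=\min\{1,[t^{-1}-i]^+\}.
\]
Then $\Pi(t,u)\subseteq G(t,u)$, and $f_i(t,u)\in\Pi(t,u)$ for $t\le1/(i+1)$. Locally
only finitely many $\gamma_i$ are nonzero. So $\Pi$ has compact convex values and is
continuous in the Hausdorff metric. Its element $m(t,u)$ of least norm is therefore
continuous, and it is nonzero. Put $\lambda=-m/|m|$, so that
$\langle\lambda(t,u),\cdot\rangle<0$ on $\Pi(t,u)$.

Let $(u,z)$ satisfy the premise and fix $i$. For small $t$,
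\[
 \langle\lambda(t,u'),z\rangle\le|z-f_i(t,u')|\le|z-z_i|+\psi_i(t,u').
\]
The upper limit of $\psi_i$ equals that of $\varphi_i$, which is at most $|z-z_i|$. So
the upper limit of the left side is at most $2|z-z_i|$, for every $i$.
\end{proof}

\subsection{Error bounds modulo a finite-dimensional subspace}

Allowing a violation $z\in Z$ of the second constraint leads to the solution map and
the residual
\begin{gather*}
 S(p)=\{(x,z)\in C(p)\times Z:\ A(p,x)-z\in Q(p)\},\\
 \nu(p,x,z)=\dist{x}{C(p)}+\dist{A(p,x)-z}{Q(p)}.
\end{gather*}
The sets $S(p)$ are convex, and $x\in\Sigma(p)$ iff $(x,0)\in S(p)$. Quotients and
derivatives of $S$ refer to the point $(\bar x,0)$. The hypothesis which replaces (DRC)
is:
\begin{itemize}
\item[$\EB$] there is $\kappa>0$ such that $\dist{(x,z)}{S(p)}\le\kappa\,\nu(p,x,z)$ for
all $(p,x,z)\in\Pb\times\X\times Z$ near $(\bar p,\bar x,0)$.
\end{itemize}
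Consider the convex cone
\[
 N=\cone\bigl[A_{\bar p}(C(\bar p))-Q(\bar p)\bigr].
\]

\begin{proposition}\label{pro:EB}
Condition $\EB$ holds in each of the following cases:
\begin{itemize}
\item[(i)] $Z=\{0\}$ and the hypotheses of \cite[Theorem 3.3]{U2} are satisfied, that
is, $C$ is l.s.c.\ at $(\bar p,\bar x)$, $Q$ is l.s.c.\ at $(\bar p,\bar y)$ and
{\rm(DRC)} holds;
\item[(ii)] $\dim\Y<\infty$ and $Z=\Y$;
\item[(iii)] $C$ and $Q$ are uniformly l.s.c.\ at $(\bar p,\bar x)$ and
$(\bar p,\bar y)$, respectively, and $N+Z=\Y$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) This is \cite[Theorem 3.1]{U1}. It is used below only for comparison with
\cite{U2}.

(ii) For $c\in C(p)$ and $q\in Q(p)$ one has $(c,A_pc-q)\in S(p)$. By
(\ref{eq:norm}), for $p$ near $\bar p$ the distance of this point from $(x,z)$ is at
most a fixed multiple of $\|x-c\|+\|A_px-z-q\|$. Take the infimum over $c$ and $q$.

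(iii) The argument is that of Robinson's stability theory \cite{Rb}. Put
\[
 W(p)=C(p)\times Q(p)\times Z,\qquad M_p(c,q,z)=A_pc-q-z,\qquad
 \bar w=(\bar x,\bar y,0).
\]
Let $\rho$ be a radius of uniform lower semicontinuity for both $C$ and $Q$, and put
$V(p)=W(p)\cap\cball{\bar w}{2\rho}$. Since $\cone M_{\bar p}(W(\bar p))=N+Z=\Y$, the
Robinson--Ursescu theorem gives $\alpha>0$ with
$\alpha\Ub\subseteq M_{\bar p}(W(\bar p)\cap\cball{\bar w}{\rho})$. By uniform lower
semicontinuity and (\ref{eq:norm}), for $p$ near $\bar p$,
\[
 \alpha\Ub\subseteq M_p(V(p))+\tfrac{\alpha}{2}\Ub.
\]
Given $y_0\in\alpha\Ub$, write inductively $y_k=M_pw_k+y_{k+1}/2$, with $w_k\in V(p)$
and $y_{k+1}\in\alpha\Ub$. Then $y_0/2=M_p(\sum_{k\ge0}2^{-k-1}w_k)$. As $V(p)$ is
bounded, closed and convex, this shows $\frac{\alpha}{2}\Ub\subseteq M_p(V(p))$.

Now let $(p,x,z)$ be near $(\bar p,\bar x,0)$, so that $\nu=\nu(p,x,z)$ is small. If
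$\nu=0$, then $(x,z)\in S(p)$. Otherwise the point $w'=(x,A_px-z,z)\in\ker M_p$ lies
within $2\nu$ of some $w\in V(p)$, and $e=M_pw$ satisfies $\|e\|\le2\|M_p\|\nu$. If
$e=0$, put $w''=w$. If $e\neq0$, choose $\hat w\in V(p)$ with
$M_p\hat w=-\alpha e/(2\|e\|)$, and put
\[
 w''=w+\frac{\|e\|}{\|e\|+\alpha/2}\,(\hat w-w).
\]
In both cases $w''\in W(p)\cap\ker M_p$ and
$\|w''-w'\|\le(2+16\rho\|M_p\|/\alpha)\nu$. The first and third components of $w''$
form a point of $S(p)$, which proves $\EB$.
\end{proof}

\section{Optimal approximations of the solution map}\label{sec:3}

The linearized problems are described by the following maps, all of which are built
from derivatives of the data at the reference point:
\begin{align*}
 L^+(u)&=\{v\in\X:\ (v,A'(u,v))\in\DT(C\times Q)(u)\},\\
 L(u)&=\{v\in\DL C(u):\ A'(u,v)\in\DL Q(u)\},\\
 \Lambda(u)&=\{(v,z)\in\DL C(u)\times Z:\ A'(u,v)-z\in\DL Q(u)\},\qquad
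 R(u)=\pr\Lambda(u).
\end{align*}
The last three are convex-valued, and $v\in L(u)$ iff $(v,0)\in\Lambda(u)$. From the
definitions,
\begin{equation}\label{eq:prod}
 [\DT C(u)\times\DL Q(u)]\cup[\DL C(u)\times\DT Q(u)]\subseteq\DT(C\times Q)(u)
 \subseteq\DT C(u)\times\DT Q(u).
\end{equation}
In particular $L^+=L$ when $C$ and $Q$ are semi-differentiable.

A classical obstruction to regularity is a unit vector $\lambda$ with
$\langle\lambda,z\rangle\le0$ for all linearized violations $z$. In the next definition
this vector may depend continuously on the direction, and the inequality is required
only in the limit.

\begin{definition}\label{def:field}
Let $v\in L(u)$ and let $J$ be a scale set. A \emph{multiplier field along $J$} at
$(u,v)$, of radius $r>0$, is a continuous map
$\lambda:(J\cap(0,r))\times\ball{u}{r}\to\Sp_Z$ such that
\begin{equation}\label{eq:field}
 \limsup_{t\downarrow0,\,u''\to u'}\langle\lambda(t,u''),z\rangle\le0,\qquad
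 \forall(u',v',z)\in\gph\Lambda\cap\ball{(u,v,0)}{r}.
\end{equation}
If $J$ is not mentioned, then $J=(0,+\infty)$. The set of \emph{essential} solutions
of the linearized problem is
\[
 E(u)=\{v\in L(u):\ \text{there is no multiplier field at }(u,v)\}.
\]
\end{definition}

The map $E$ depends on $\Lambda$ alone. The variable $t$ cannot be dispensed with. In
Example \ref{ex:2}, with $Z=\R^2$, the map
$\lambda(t,(s,\theta))=-e(\pi\theta_1/(|\theta|+t))$ is a multiplier field at
$u=(1,0)$, $v=0$. A field independent of $t$ would satisfy
$\langle\lambda(u),e(\alpha)\rangle\le0$ for all $\alpha$, as one sees by letting
$\theta\to0$ along rays, and this is impossible.

\begin{theorem}[Optimal inner approximation of $\DT\Sigma$]\label{thm:main}
Suppose that $\EB$ holds.
\begin{itemize}
\item[(t)] For every $u\in\Pb$ one has $\DT\Sigma(u)\subseteq L^+(u)$, with equality if
$\cone R(u)=Z$. In particular, equality holds for all $u$ when $Z=\{0\}$.
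\item[(tt)] If $\LC$ holds, then
\[
 E(u)\subseteq\DT\Sigma(u),\quad\forall u\in\Pb.
\]
\item[(ttt)] If $\LC$ holds, $\X$ is reflexive, and $C$ and $Q$ are Mosco
semi-differentiable, then
\[
 E(u)=\bigcap\bigl\{\DT\Sigma^g(u):\ g:\Pb\to Z\text{ negligible}\bigr\},\quad
 \forall u\in\Pb\setminus\{0\}.
\]
\end{itemize}
\end{theorem}

The proof rests on two lemmata.

\begin{lemma}\label{lem:lin}
Suppose that $\EB$ holds. Let $t_n\downarrow0$, $u_n\to u$ and $(v,z)\in\X\times Z$.
Then $\dist{(v,z)}{S_{t_n}(u_n)}\to0$ iff
\begin{equation}\label{eq:lin}
 \dist{v}{C_{t_n}(u_n)}+\dist{A'(u,v)-z}{Q_{t_n}(u_n)}\to0.
\end{equation}
Consequently $\DL S=\Lambda$, and $v\in L^+(u)$ iff $(v,0)\in\DT S(u)$.
\end{lemma}

\begin{proof}
By $(a_3)$, every bounded sequence $(v_n,z_n)\in S_{t_n}(u_n)$ satisfies
\begin{equation}\label{eq:quot}
 v_n\in C_{t_n}(u_n),\qquad A'(u_n,v_n)-z_n+\varepsilon_n\in Q_{t_n}(u_n),
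 \quad\text{with }\|\varepsilon_n\|\to0.
\end{equation}
This gives the ``only if'' part. Conversely, (\ref{eq:lin}) and $(a_3)$ give
$\nu(\bar p+t_nu_n,\bar x+t_nv,t_nz)=o(t_n)$. Apply $\EB$ and divide by $t_n$.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that $\EB$ and $\LC$ hold. Let $v\in L(u)$ and let $J$ be a scale set. If there
is no multiplier field along $J$ at $(u,v)$, then
\[
 \liminf_{J\ni t\downarrow0}\dist{(u,v)}{\gph\Sigma_t}=0.
\]
\end{lemma}

\begin{proof}
Let $(p,x,z)\in\gph S$ be close to $(\bar p,\bar x,0)$. Then $(p,A(p,x)-z)\in\gph Q$ is
close to $(\bar p,\bar y)$, so $\LC$ gives $\nu(p',x,z)\to0$ as $p'\to p$. By $\EB$, the
map $S$ is l.s.c.\ at $(p,x,z)$.

Suppose the conclusion fails. Then for all sufficiently small $\delta>0$,
\[
 \Sigma_t(u')\cap\ball{v}{\delta}=\varnothing,\qquad
 \forall t\in J\cap(0,\delta),\ \forall u'\in\ball{u}{\delta}.
\]
For these $(t,u')$ put
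\[
 G(t,u')=\pr\bigl[S_t(u')\cap\ball{(v,0)}{\delta}\bigr].
\]
The map $G$ has bounded range and convex values, none of which contains $0$. Fix
$\delta$ so small that the first paragraph applies at all points of $\gph S$ involved.
Since the ball is open, $G$ is then l.s.c.

By Lemma \ref{lem:lin}, $(v,0)\in\DL S(u)$. So there is $r\in(0,\delta)$ such that $G$
has nonempty values on $(J\cap(0,r))\times\ball{u}{r}$. If $Z=\{0\}$, this is already a
contradiction. Otherwise let $\lambda$ be given by Lemma \ref{lem:sep} on this set.
Take $(u',v',z)\in\gph\Lambda\cap\ball{(u,v,0)}{r}$. Then
$(v',z)\in\DL S(u')\cap\ball{(v,0)}{\delta}$, whence $\dist{z}{G(t,u'')}\to0$ as
$t\downarrow0$, $u''\to u'$. Thus $\lambda$ satisfies (\ref{eq:field}), contrary to the
hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(t) The inclusion follows from Lemma \ref{lem:lin}. Let $\cone R(u)=Z$ and
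$v\in L^+(u)$. By the same lemma there are $t_n\downarrow0$, $u_n\to u$ and
$(v_n,z_n)\in S_{t_n}(u_n)$ converging to $(v,0)$. If $z_n=0$ infinitely often, as
happens when $Z=\{0\}$, then $v\in\DT\Sigma(u)$.

So let $z_n\ne0$ for all $n$. There are finitely many points of $\Lambda(u)$ whose
projections on $Z$ are the vertices of a simplex with $0$ in its interior. Each of
these points is a limit of points of the convex sets $S_{t_n}(u_n)$. Hence there are
$\beta>0$ and a bounded sequence $(a_n)$ in $\X$ with
$(a_n,-\beta z_n/|z_n|)\in S_{t_n}(u_n)$ for large $n$. By convexity,
\[
 \frac{\beta v_n+|z_n|a_n}{\beta+|z_n|}\in\Sigma_{t_n}(u_n),
\]
and these points converge to $v$.

\smallskip
(tt) Apply Lemma \ref{lem:key} with $J=(0,+\infty)$.

\smallskip
(ttt) Let $g:\Pb\to Z$ be negligible. Passing from $Q$ to $Q+g$ replaces $S(p)$ by
$S(p)-(0,g(p))$ and $\nu(p,x,z)$ by $\nu(p,x,z+g(p))$. So $\EB$ is preserved, along
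with $\LC$ and $\Lambda$. By (tt), $E(u)\subseteq\DT\Sigma^g(u)$.

Conversely, let $u\ne0$ and $v\notin E(u)$. A negligible $g:\Pb\to Z$ with
$v\notin\DT\Sigma^g(u)$ has to be found. If $v\notin L(u)=L^+(u)$, then $g=0$ works, by
(t). Otherwise there is a multiplier field $\lambda$ at $(u,v)$, of some radius $r$.
Choose $\ell\in\Pb^*$ with $\ell(u)=1$, and put $U=\{u'\in\ball{u}{r}:\ \ell(u')=1\}$.

\emph{Step 1: the size of the perturbation.} On $(0,r)\times U$ define
\[
 \varphi(t,u')=\sup\Bigl(\{0\}\cup\bigl\{\langle\lambda(t,u'),z\rangle:\
 (v',z)\in S_t(u')\cap\cball{(v,0)}{r/2}\bigr\}\Bigr)\le r/2.
\]
For each $u'\in U$ one has $\varphi(t,u'')\to0$ as $t\downarrow0$, $u''\to u'$. If not,
there are $\eta>0$, $t_n\downarrow0$, $u_n\to u'$ and
$(v_n,z_n)\in S_{t_n}(u_n)\cap\cball{(v,0)}{r/2}$ with
$\langle\lambda(t_n,u_n),z_n\rangle\ge\eta$. By reflexivity one may assume that
$v_n\to v'$ weakly and $z_n\to z$, where $(v',z)\in\cball{(v,0)}{r/2}$. Now
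(\ref{eq:quot}) and Mosco semi-differentiability give $(v',z)\in\Lambda(u')$. Since
$\liminf_n\langle\lambda(t_n,u_n),z\rangle\ge\eta$, this contradicts (\ref{eq:field}).

By Lemma \ref{lem:major} there is a continuous $\psi$ on $(0,r)\times U$ with
$\varphi<\psi\le2r$ and
\begin{equation}\label{eq:psi}
 \lim_{t\downarrow0,\,u''\to u'}\psi(t,u'')=0,\quad\forall u'\in U.
\end{equation}

\emph{Step 2: the perturbation.} The map $(t,u')\mapsto\bar p+tu'$ is a homeomorphism
of $(0,r)\times U$ onto an open set $O\subseteq\Pb$, on which $t=\ell(p-\bar p)$. Take a
continuous $\chi:(0,r)\times U\to[0,1]$ which equals $1$ where
$\max\{t,\|u'-u\|\}\le r/4$ and $0$ where $\max\{t,\|u'-u\|\}\ge r/2$. Put
\[
 g(\bar p+tu')=t\,\chi(t,u')\,\psi(t,u')\,\lambda(t,u')\ \text{ on } O,\qquad
 g=0\ \text{ outside } O.
\]
Then $|g(p)|\le2r|\ell(p-\bar p)|$, and the closure of $\{g\ne0\}$ lies in
$O\cup\{\bar p\}$. So $g$ is continuous and $g(\bar p)=0$.

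Let $s_n\downarrow0$ and $w_n\to w$ in $\Pb$. To prove $s_n^{-1}g(\bar p+s_nw_n)\to0$,
one may assume that all these terms are nonzero, so that $\ell(w_n)>0$. If $\ell(w)=0$,
the bound on $|g|$ suffices. If $\ell(w)>0$, then
$w_n/\ell(w_n)\to w/\ell(w)\in U\cap\cball{u}{r/2}$, and by (\ref{eq:psi})
\[
 s_n^{-1}|g(\bar p+s_nw_n)|\le\ell(w_n)\,
 \psi\bigl(s_n\ell(w_n),w_n/\ell(w_n)\bigr)\to0.
\]
Thus $g$ is negligible.

\emph{Step 3: $v$ is removed.} Suppose that $\bar x+t_nv_n\in\Sigma^g(\bar p+t_nu_n)$,
with $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$. Since $\ell(u_n)\to1$, after rescaling
one may assume $u_n\in U$. Put $z_n=t_n^{-1}g(\bar p+t_nu_n)$, so that $z_n\to0$. For
large $n$ one has $z_n=\psi(t_n,u_n)\lambda(t_n,u_n)$ and
$(v_n,z_n)\in S_{t_n}(u_n)\cap\cball{(v,0)}{r/2}$. Hence
\[
 \psi(t_n,u_n)=\langle\lambda(t_n,u_n),z_n\rangle\le\varphi(t_n,u_n)<\psi(t_n,u_n),
\]
a contradiction. Therefore $v\notin\DT\Sigma^g(u)$.
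\end{proof}

\begin{remark}
(i) Under the hypotheses of \cite[Theorem 3.3]{U2}, Proposition \ref{pro:EB}(i) and
assertion (t) give $\DT\Sigma=L^+$. By (\ref{eq:prod}), this contains both inclusions in
(\ref{eq:U}), even with $\DL$ in place of $\DI$.

(ii) All the families in (ttt) satisfy the same hypotheses and have the same
derivatives. So any inner estimate of $\DT\Sigma(u)$, $u\ne0$, which is valid under
those hypotheses and is expressed through these derivatives, is contained in $E(u)$.
An individual family may have further tangent directions, which can be found from
additional information such as metric subregularity.

(iii) If $\X$ and $\Y$ are finite-dimensional, take $Z=\Y$. The only hypotheses left in
(ttt) are then $\LC$ and the semi-differentiability of $C$ and $Q$.
\end{remark}

The next task is to compute $E$.

\begin{proposition}[Criteria for essential solutions]\label{pro:degree}
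Let $v\in L(u)$. Under either of the following conditions there is no multiplier field
at $(u,v)$ along any scale set:
\begin{itemize}
\item[(i)] for every $r>0$ there are a closed Euclidean ball $D$ and a continuous map
$(a,b,c):D\to\gph\Lambda\cap\ball{(u,v,0)}{r}$ such that $c$ has no zero on $\bd D$ and
$c/|c|:\bd D\to\Sp_Z$ is not homotopic to a constant;
\item[(ii)] $(u,v,0)$ belongs to a convex set $K\subseteq\gph\Lambda$ with
$\cone(\pr K)=Z$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\lambda$ be a field along $J$, of radius $r$, and take $(a,b,c)$ for this $r$.
There is $t\in J\cap(0,r)$ with $\lambda(t,a(\xi))\ne c(\xi)/|c(\xi)|$ for all
$\xi\in\bd D$. Otherwise equality would hold along sequences $t_n\downarrow0$ and
$\xi_n\to\xi\in\bd D$. This would give
$\langle\lambda(t_n,a(\xi_n)),c(\xi)\rangle\to|c(\xi)|>0$, against (\ref{eq:field}). For
such a $t$, the maps $c/|c|$ and $-\lambda(t,a(\cdot))$ are nowhere antipodal on
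$\bd D$, so they are homotopic. The second one extends over $D$ and is therefore
homotopic to a constant, a contradiction.

(ii) If $Z=\{0\}$, then $\Sp_Z=\varnothing$ and no field exists. Otherwise $\pr K$
contains a simplex with $0$ in its interior. Lifting its vertices to $K$ gives a closed
ball $D\subseteq Z$ centred at $0$ and an affine map $h:D\to K$ with $\pr h(\xi)=\xi$.
For small $\varepsilon>0$ the map $(1-\varepsilon)(u,v,0)+\varepsilon h$ satisfies (i),
because the identity of a sphere is not homotopic to a constant.
\end{proof}

\begin{corollary}[Explicit forms of $E$]\label{cor:E}
Put $R(\Pb)=\bigcup_{u\in\Pb}R(u)$.
\begin{itemize}
\item[(t)] Let $\gph\Lambda$ be convex. Then $E=L$ if $\cone R(\Pb)=Z$, and
$E\equiv\varnothing$ otherwise.
\item[(tt)] Let $\dim\Pb=1$ and $u\ne0$. Then $E(u)=L(u)$ if $\cone R(u)=Z$, and
$E(u)=\varnothing$ otherwise.
\item[(ttt)] Let $\dim Z=1$. A vector $v\in L(u)$ is essential iff the component $z$
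takes both signs on $\gph\Lambda$ in every neighbourhood of $(u,v,0)$.
\end{itemize}
\end{corollary}

\begin{proof}
The positive parts of (t) and (tt) follow from Proposition \ref{pro:degree}(ii), with
$K=\gph\Lambda$ and $K=\{u\}\times\Lambda(u)$, respectively. In the remaining cases
separation gives a constant multiplier field. For (tt), note that $R(u')$ is a positive
multiple of $R(u)$ when $u'$ is near $u$. In (ttt) the sphere $\Sp_Z$ has two points and
the domain of a field is connected, so every field is constant.
\end{proof}

\begin{corollary}[Exact representation of $\DT\Sigma$]\label{cor:exact}
Suppose that:
\begin{itemize}
\item[(i)] $\EB$ and $\LC$ hold;
\item[(ii)] $C$ and $Q$ are semi-differentiable, and their derivatives have convex
graphs;
\item[(iii)] $\cone R(\Pb)=Z$.
\end{itemize}
Then $\Sigma$ is proto-differentiable and
\begin{equation}\label{eq:exact}
 \DT\Sigma(u)=\DT C(u)\cap A'(u,\cdot)^{-1}(\DT Q(u)),\quad\forall u\in\Pb.
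\end{equation}
\end{corollary}

\begin{proof}
The right side equals $L(u)=L^+(u)$, which contains $\DT\Sigma(u)$. Let $v\in L(u)$. As
$\gph\Lambda$ is convex, Proposition \ref{pro:degree}(ii) shows that Lemma \ref{lem:key}
applies to every scale set. Hence $\dist{(u,v)}{\gph\Sigma_t}\to0$ as $t\downarrow0$.
\end{proof}

\begin{remark}
In Example \ref{ex:1} one has $\DL C(u)=[0,+\infty)\times\{u_2\}$ and
$\DL Q(u)=[u_1,+\infty)\times\{0\}$, and Corollary \ref{cor:exact} applies with
$Z=\R^2$. Hypothesis $\LC$ cannot be dropped: if in that example $f(p)=p_2$ for
$p_2\ne0$ and $f(p_1,0)=p_1^2$, then $\Sigma(p)=\varnothing$ for $p\ne0$.
Semi-differentiability cannot be dropped either. On the real line take $A(p,x)=x$,
$C(p)=\{\sqrt{|p|}\sin(1/p)\}$, $C(0)=\{0\}$ and $Q(p)=C(p)+p^2$. Both contingent
derivatives have graph $\R^2$, but again $\Sigma(p)=\varnothing$ for $p\ne0$.
\end{remark}

One might expect the essential solutions to be the stable zeros of the map
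$\pr:\gph\Lambda\to Z$, that is, the zeros near which every small continuous
perturbation of this map still vanishes. This is not the case.

\begin{example}[An essential solution without stable zeros]\label{ex:bundle}
The following classical facts are used (see \cite{St,To}):
$\pi_6({\rm SO}(3))\ne0$, $\pi_6({\rm SO}(2))=0$, and $\pi_{n+4}(\Sp^n)=0$ for $n\ge6$.
By the first there is a nontrivial vector bundle $V$ of rank $3$ over $\Sp^7$. By the
second, all bundles of rank $2$ over $\Sp^7$ are trivial, so every section of $V$ has a
zero. Embed $V$ in $\Sp^7\times\R^{k+3}$, with $k\ge6$ large enough.

Let $\Pb=\R\times\R^8$, $\X=\Y=Z=\R^{k+3}$, $A(p,x)=x$, $Q\equiv\{0\}$,
$(\bar p,\bar x)=(0,0)$ and
\[
 C(s,\theta)=\{x\in V_{\theta/|\theta|}^\perp:\ |x|\le|\theta|\}\quad(\theta\neq0),
 \qquad C(s,0)=\{0\}.
\]
The map $C$ is Hausdorff continuous and positively homogeneous. So $\DL C=\DT C=C$ and
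$\Lambda(u)=\{(x,x):x\in C(u)\}$.

\emph{The vector $0$ belongs to $E(1,0)$.} Let $\lambda$ be a multiplier field of radius
$r$, and put $\rho=r/2$. For some $t$ one has
$\lambda(t,(1,\rho\omega))\notin V_\omega^\perp$ for all $\omega\in\Sp^7$. Otherwise,
along some $t_n\downarrow0$ and $\omega_n\to\omega$, these vectors would converge to a
unit vector $e\in V_\omega^\perp$, and (\ref{eq:field}) would fail for
$u'=(1,\rho\omega)$, $v'=z=\rho e$. For that $t$, the orthogonal projection of
$\lambda(t,(1,\rho\omega))$ onto $V_\omega$ is a section of $V$ without zeros, which is
impossible. By Theorem \ref{thm:main}, $0\in\DT\Sigma(1,0)$ for every family which
satisfies $\LC$ and has these derivatives.

\emph{No zero of the map $(u,x)\mapsto x$ on $\gph C$ is stable.} Let $\mathcal D$ be
the unit disc bundle of $V^\perp$. It arises from its sphere bundle by attaching one
cell of dimension $k$ and one of dimension $k+7$. Since
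$\pi_{k-1}(\Sp^{k+2})=\pi_{k+6}(\Sp^{k+2})=0$, the map $(\omega,x)\mapsto x$ extends from
the sphere bundle to a continuous $\Phi_1:\mathcal D\to\Sp^{k+2}$. As $\mathcal D$ is
homotopy equivalent to $\Sp^7$ and $k+2>7$, there is a homotopy
$(\Phi_\tau)_{\tau\in[0,1]}$ in $\Sp^{k+2}$ from a constant $\Phi_0$ to $\Phi_1$. For
$\varepsilon>0$ and $\omega=\theta/|\theta|$, define on $\gph C$
\[
 f_\varepsilon(s,\theta,x)=\begin{cases}
 x, & |x|\ge\varepsilon,\\
 \varepsilon\,\Phi_1(\omega,x/\varepsilon), & |x|\le\varepsilon\le|\theta|,\\
 \varepsilon\,\Phi_{|\theta|/\varepsilon}(\omega,x/|\theta|), & 0<|\theta|\le\varepsilon,\\
 \varepsilon\,\Phi_0, & \theta=0.
 \end{cases}
\]
This map is continuous, has no zero, and satisfies
$|f_\varepsilon(s,\theta,x)-x|\le2\varepsilon$. In particular, condition (i) of
Proposition \ref{pro:degree} is not necessary.
\end{example}

The last result returns to data with convex graphs, the setting of
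\cite[Theorem 3.1]{U2}. No error bound or reflexivity is assumed, and the perturbations
may take values in the whole of $\Y$. Consider the convex cone
\[
 \Gamma=\{A'(u,v)-w:\ u\in\Pb,\ v\in\DT C(u),\ w\in\DT Q(u)\}.
\]

\begin{theorem}[Alternative for convex data]\label{thm:convex}
Let $C$ and $Q$ have closed convex graphs, and let $A(\cdot,x)$ be continuous at $p$ for
all $(p,x)$ near $(\bar p,\bar x)$. Consider the conditions:
\begin{itemize}
\item[(i)] $\Gamma=\Y$;
\item[(ii)] $N+Z=\Y$ for some finite-dimensional subspace $Z$.
\end{itemize}
Then the following assertions hold.
\begin{itemize}
\item[(t)] If both conditions are satisfied, then for every negligible $g:\Pb\to\Y$ the
map $\Sigma^g$ is proto-differentiable, and $\DT\Sigma^g(u)$ equals the right side of
{\rm(\ref{eq:exact})} for all $u\in\Pb$.
\item[(tt)] If one of them fails and $A$ does not depend on $p$, there is a continuous
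$g:\Pb\to\Y$ with $\|g(p)\|\le\|p-\bar p\|^2$ such that $\Sigma^g(p)=\varnothing$ for
every $p\ne\bar p$.
\end{itemize}
\end{theorem}

\begin{proof}
(t) By Remark \ref{rem:convex}, the maps $C$ and $Q+g$ are uniformly l.s.c.\ at each
point of their graphs, and they are semi-differentiable, with derivatives whose graphs
are convex. Passing to $Q+g$ does not change $N$. So the perturbed family satisfies
$\LC$ and, by Proposition \ref{pro:EB}(iii), $\EB$. Moreover $R(\Pb)=Z\cap\Gamma=Z$. Apply
Corollary \ref{cor:exact}.

(tt) Assume $\bar p=0$ and put $H(p)=A(C(p))-Q(p)$. Then $\Sigma^g(p)\ne\varnothing$ iff
$g(p)\in H(p)$. By convexity, $C(p)-\bar x\subseteq\DT C(p)$ and
$Q(p)-\bar y\subseteq\DT Q(p)$, so $H(p)\subseteq\Gamma$. If (i) fails, take a unit
vector $e\notin\Gamma$ and $g(p)=\|p\|^2e$.

Now let (ii) fail. Then $N+Z$ has empty interior for every finite-dimensional $Z$.
Indeed, an interior point $y_0$ would give $N+(Z+\R y_0)=\Y$. Let $c$ and $q$ be
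continuous selections of $C$ and $Q$, and put $f(p)=Ac(-p)-q(-p)$. The graph of $H$ is
convex, so
\[
 H(p)+f(p)\subseteq2H(0)\subseteq N.
\]
It is therefore enough to find a continuous $h:\Pb\setminus\{0\}\to\Y\setminus N$ with
$\|h(p)-f(p)\|\le\|p\|^2$. The map $g=h-f$, with $g(0)=0$, then has the required
properties.

By continuity of $f$, there are an open cover $(O_i)_{i\in I}$ of $\Pb\setminus\{0\}$ and
nonempty open balls $B_i\subseteq\Y$ with $B_i\subseteq\cball{f(p)}{\|p\|^2}$ for all
$p\in O_i$. Let $(\alpha_i)_{i\in I}$ be a locally finite partition of unity subordinate
to this cover. Pass to its barycentric subdivision: for each finite nonempty
$\sigma\subseteq I$ put
\[
 \beta_\sigma=\#\sigma\cdot\Bigl[\min_{i\in\sigma}\alpha_i-
 \sup_{j\notin\sigma}\alpha_j\Bigr]^+,
\]
an empty supremum being $0$. These functions are continuous and form a locally finite
family. The sets $\sigma$ with $\beta_\sigma(p)>0$ are exactly the nonempty sets
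$\{i:\alpha_i(p)>s\}$, $s\ge0$. So they form a chain, and
\[
 \sum_\sigma\beta_\sigma(p)=\int_0^\infty\#\{i:\alpha_i(p)>s\}\,ds=1.
\]
By induction on $\#\sigma$, choose
\[
 y_\sigma\in\bigcup_{i\in\sigma}B_i,\qquad
 y_\sigma\notin N+\operatorname{span}\{y_\tau:\ \varnothing\ne\tau\subsetneq\sigma\}.
\]
This is possible because the excluded set has empty interior. Put
$h=\sum_\sigma\beta_\sigma y_\sigma$. If $\beta_\sigma(p)>0$, then $p\in O_i$ for all
$i\in\sigma$, so $\|y_\sigma-f(p)\|\le\|p\|^2$. Hence $\|h(p)-f(p)\|\le\|p\|^2$.
Finally, suppose that $h(p)\in N$, and let $\sigma$ be the largest set with
$\beta_\sigma(p)>0$. Solving for $y_\sigma$ shows that it lies in the excluded set, a
contradiction.
\end{proof}

\begin{remark}
Let $A$ be independent of $p$ and let $L(u)\ne\varnothing$ for some $u\ne0$. By Theorem
\ref{thm:convex}, formula (\ref{eq:exact}) survives all negligible perturbations if and
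only if (i) and (ii) hold. The hypotheses of \cite[Theorem 3.1]{U2} do not ensure this.
They are satisfied when $\X=\Y$ is infinite-dimensional, $\Pb=\R\times\Y$, $A$ is the
identity, $C\equiv\{0\}$ and $Q(s,y)=\{y\}$, but at the origin $N=\{0\}$ and (ii) fails.
The same data show that Corollary \ref{cor:exact} would be false for an
infinite-dimensional $Z=\Y$. Condition (ii) is akin to the compactly epi-Lipschitzian
property of convex sets \cite{BLM}, and the construction of $h$ is a general position
argument in the spirit of selections avoiding a set \cite{Mi2}.
\end{remark}

\section{An application to programs with ``split'' feasibility constraints}\label{sec:4}

Given $\vartheta:\Pb\times\X\to\R$, consider, as in \cite[Section 4]{U2}, the problem
\[
 \min\vartheta(p,x)\quad\text{subject to}\quad x\in\Sigma(p). \tag{MPSFC}
\]
The Fr\'echet upper subdifferential $\widehat\partial^+\vartheta(\bar p,\bar x)$ consists
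of those $w^*\in(\Pb\times\X)^*$ for which
\[
 \vartheta(\bar p+u,\bar x+v)\le\vartheta(\bar p,\bar x)+w^*(u,v)+o(\|(u,v)\|).
\]

\begin{proposition}[Multiplier rule]
Let $(\bar p,\bar x)$ be a local solution of {\rm(MPSFC)}, let $\EB$ and $\LC$ hold, and
let $w^*\in\widehat\partial^+\vartheta(\bar p,\bar x)$. Then $w^*\ge0$ on $\gph E$.
Moreover, for every nonempty convex set $K\subseteq\gph\Lambda$ there is a nonzero pair
$(\mu,\zeta)\in\{0,1\}\times Z$ with
\[
 \mu\,w^*(u,v)+\langle\zeta,z\rangle\ge0,\quad\forall(u,v,z)\in K.
\]
One can take $\mu=1$ if $\cone(\pr K)=Z$.
\end{proposition}

\begin{proof}
Let $v\in E(u)$. By Theorem \ref{thm:main}(tt) there are $t_n\downarrow0$ and
$(u_n,v_n)\to(u,v)$ such that $(\bar p,\bar x)+t_n(u_n,v_n)$ is feasible. Local
optimality gives $0\le t_nw^*(u_n,v_n)+o(t_n)$, so $w^*(u,v)\ge0$.

If $\cone(\pr K)\ne Z$, separation yields a pair with $\mu=0$. Otherwise put
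\[
 m(z)=\inf\{w^*(u,v):\ (u,v,z)\in K\}.
\]
This function is convex and is less than $+\infty$ near $0$. By Proposition
\ref{pro:degree}(ii) and the first assertion, $m(0)\ge0$. So $m$ is finite at an interior
point of its domain and has a subgradient $-\zeta$ there. Then
$m(z)\ge-\langle\zeta,z\rangle$ for all $z$, which is the claim with $\mu=1$.
\end{proof}

Suppose in particular that $\dim\Y<\infty$, that $\LC$ holds, and that $\DL C$ and
$\DL Q$ have convex graphs. Then, with no qualification condition, there is a nonzero
pair $(\mu,\zeta)$ such that
\[
 \mu\,w^*(u,v)+\langle\zeta,A'(u,v)-w\rangle\ge0,\qquad
 \forall u\in\Pb,\ \forall v\in\DL C(u),\ \forall w\in\DL Q(u).
\]
This is a counterpart of Halkin's rule \cite{Ha} for moving convex sets. Unlike
\cite[Proposition 4.2]{U2}, it allows $\gph C$ and $\gph Q$ to be nonconvex, and it
allows $A$ to depend on $p$ and not to be onto.

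\section{Conclusions}

Under the hypotheses of Theorem \ref{thm:main}(ttt), multiplier fields are the only
obstruction to tangency: in a nonzero parameter direction, a solution of the linearized
problem is tangent for every admissible family with the given derivatives exactly when
it carries no such field. The error bound behind (DRC) is needed only modulo a
finite-dimensional subspace, and Theorem \ref{thm:convex} shows that this restriction on
the dimension cannot be lifted.

The converse has been proved only for $u\ne0$, for reflexive $\X$ and for Mosco
semi-differentiable data. The optimal inner estimate outside this range is not determined
here.

\end{document}
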